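# A short convergence proof for the sequential quadratic Hamiltonian method in parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof of the theorems of Breitenbach and Borzì on the sequential quadratic Hamiltonian (SQH) method is presented. The setting is distributed control of the heat equation with quadratic tracking, a compact set of control values, and a non-negative lower semi-continuous control cost. In this setting, the method is shown to be well defined and monotone, with increments tending to zero. If the control cost is continuously differentiable and the control values form an interval, then a single inequality bounds the projected gradient at each iterate by the preceding increment. Hence every strong accumulation point is stationary and, if the penalisation weight stays away from zero, the residual of Breitenbach and Borzì vanishes along the whole sequence. The same energy estimate gives the Pontryagin maximum principle without $L^\infty$ bounds or Lebesgue points.

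**Keywords** – Parabolic optimal control, discontinuous cost functionals, Pontryagin maximum principle, SQH method

**MSC** – 49K20, 49M05, 65K10

## 1 Introduction

The Pontryagin maximum principle (PMP) involves no derivative with respect to the control, which makes it a natural basis for algorithms when the control cost is discontinuous. Iterations that minimise the Hamiltonian pointwise go back to Krylov and Chernous'ko [8]. A quadratic penalty on the update was added by Sakawa and Shindo [13] and analysed by Bonnans [2]. Breitenbach and Borzì [4] developed these ideas into the SQH method for parabolic problems; see [3, 5, 6] for later work.

The main results of [4] are its Theorems 4.1 and 4.2. The first gives descent and vanishing increments for lower semi-continuous costs. The second gives stationarity of strong accumulation points for continuously differentiable costs and an interval of control values. The method is motivated by the PMP, which is Theorem 3.3 there. Our purpose is to prove all three theorems using, from PDE theory, only the solvability of the heat equation and integration by parts in time.

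The proof of [4, Theorem 4.2], which follows [2], estimates the projected gradient at the *old* iterate. This produces the difference $g'(u^{k+1})-g'(u^k)$, where $g$ is the control cost. That term is handled by an almost everywhere convergent subsequence and dominated convergence, and a second limit passage then recovers the variational inequality. We estimate at the *new* iterate, where $g'$ cancels. What remains is inequality (12) below, from which both assertions of the theorem are read off.

The idea of viewing the new iterate as stationary up to a small error comes from finite-dimensional optimisation. It is the relative error condition of Attouch, Bolte and Svaiter [1]; see also Kanzow and Mehlitz [7, Remark 3.8]. In function space, the closest works are those of Wachsmuth [15] and of Natemeyer and Wachsmuth [11], the second of which notes the link between Hamiltonian schemes and proximal gradient methods. Their results on limit points concern sparsity-promoting non-smooth costs, and so do not contain [4, Theorem 4.2]. Our descent step is the standard one, as in [6, 11, 15], and we claim no new idea for it.

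The PMP is obtained in [4], following Raymond and Zidani [12], from an intermediate adjoint equation, an $L^\infty$ estimate and variations on shrinking balls. The shortest proofs known to us in comparable settings are [11, Theorem 2.2] and, for an elliptic equation, [16, Theorem 3.1]. Both use Lebesgue's differentiation theorem. The former assumes a remainder estimate and uses a countable dense subset of the epigraph of $g$, while the latter derives its remainder estimate from elliptic regularity. We use variations on time slabs, which are classical for evolution equations [9], and *add* them over a partition of the time interval. None of those tools is then needed.

In Section 2, we formulate the problem and prove the energy estimate. Section 3 treats the PMP, and Section 4 contains the convergence theorems. In Section 5, an example shows that the interval hypothesis cannot be dropped. A short conclusion follows.

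## 2 Formulation of the control problem

In this section, we fix the setting and derive the only PDE estimate that we use. Let $\Omega\subset\mathbb R^n$ be open and bounded, let $T,D>0$, and put $Q=\Omega\times(0,T)$. The norm and scalar product of $L^2(Q)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let $K_U\subset\mathbb R$ be non-empty and compact, and let $U_{ad}$ be the set of measurable functions $u:Q\to K_U$, identified up to null sets.

We take $y_0\in L^2(\Omega)$, $y_d\in L^2(Q)$, $\alpha,\gamma\ge0$, and a lower semi-continuous function $g:\mathbb R\to[0,\infty)$. The problem is to minimise over $U_{ad}$ the functional

$$
J(u)=\frac12\|y_u-y_d\|^2+\int_Q\ell(u)\,dx\,dt,\qquad \ell(w):=\frac\alpha2w^2+\gamma g(w). \tag{1}
$$

The state $y_u$ and the adjoint state $p_u$ are the weak solutions, with homogeneous Dirichlet conditions, of

$$
y_u'-D\Delta y_u=u,\quad y_u(0)=y_0,\qquad\qquad -p_u'-D\Delta p_u=y_u-y_d,\quad p_u(T)=0. \tag{2}
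$$

These assumptions include those of [4]. Since $\ell$ is non-negative and Borel measurable, $J(u)\in[0,\infty]$ is well defined. Constant controls have finite cost.

Let $W(0,T)$ be the space of $y\in L^2(0,T;H_0^1(\Omega))$ with $y'\in L^2(0,T;H^{-1}(\Omega))$. We use two textbook facts; see [10, Chapter III] and [14, Chapter 3]. First, the heat equation with source in $L^2(Q)$ and initial value in $L^2(\Omega)$ has a unique solution in $W(0,T)$. Second, $W(0,T)\subset C([0,T];L^2(\Omega))$, and for $z,p\in W(0,T)$ and $t\in[0,T]$,

$$
(z(t),p(t))_{L^2(\Omega)}-(z(0),p(0))_{L^2(\Omega)}=\int_0^t\big(\langle z',p\rangle_{H^{-1},H^1_0}+\langle p',z\rangle_{H^{-1},H^1_0}\big)\,ds. \tag{3}
$$

Denote by $Sh$ the solution with source $h$ and zero initial value, so that $y_v-y_u=S(v-u)$.

**Lemma 2.1.** *If $h\in L^2(Q)$ vanishes outside $\Omega\times I$ for an interval $I\subset(0,T)$, then*

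$$
\frac12\|Sh\|^2\le 2T\,|I|\,\|h\|^2. \tag{4}
$$

*Proof.* Let $z=Sh$ and $M=\max_t\|z(t)\|_{L^2(\Omega)}$. By (3) with $p=z$, dropping the non-positive diffusion term,

$$
\frac12\|z(t)\|_{L^2(\Omega)}^2\le\int_0^t(h,z)_{L^2(\Omega)}\,ds\le M\,|I|^{1/2}\|h\|.
$$

Thus $M\le2|I|^{1/2}\|h\|$, and (4) follows from $\|z\|^2\le TM^2$. □

From now on, $\theta:=2T^2$. The case $I=(0,T)$ of (4) says that $\|S\|^2\le2\theta$ as an operator on $L^2(Q)$. Next, apply (3) with $z=Sh$, $p=p_u$ and $t=T$. The left-hand side vanishes and the diffusion terms cancel, leaving $\langle h,p_u\rangle=\langle Sh,y_u-y_d\rangle$. Therefore

$$
p_u=S^*(y_u-y_d),\qquad \|p_v-p_u\|=\|S^*S(v-u)\|\le2\theta\|v-u\|. \tag{5}
$$

## 3 The Pontryagin maximum principle

In this section, we record two elementary properties of the Hamiltonian and deduce the PMP from them. The Hamiltonian along a control $u\in U_{ad}$ is

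$$
H_u(w):=\frac12(y_u-y_d)^2+\ell(w)+p_u\,w,\qquad w\in K_U,
$$

where the dependence on $(x,t)$ is suppressed. The first property is the classical increment formula; compare [16, Lemma 2.1].

**Lemma 3.1.** *For $u,v\in U_{ad}$ with $J(u)<\infty$,*

$$
J(v)-J(u)=\int_Q\big(H_u(v)-H_u(u)\big)\,dx\,dt+\frac12\|S(v-u)\|^2. \tag{6}
$$

*Proof.* Expand the square in $\frac12\|(y_u-y_d)+S(v-u)\|^2$. By (5), the mixed term is $\langle p_u,v-u\rangle$. □

The second property supplies the measurability that is assumed for general $g$ in [4]. It rests on the familiar monotonicity of proximal maps, recalled for instance in [11, Section 3].

**Lemma 3.2.** *For $u\in U_{ad}$ and $\epsilon\ge0$, there is $v\in U_{ad}$ whose value at almost every point of $Q$ minimises $w\mapsto H_u(w)+\epsilon(w-u)^2$ over $K_U$.*

*Proof.* For $c\in\mathbb R$, let $m(c)$ be the smallest minimiser of the lower semi-continuous function $\ell(w)+\epsilon w^2+cw$ on the compact set $K_U$. Adding the inequalities that express the minimality of $m(c)$ and $m(c')$ gives $(c-c')(m(c)-m(c'))\le0$. So $m$ is monotone, hence Borel measurable, and we take $v=m(p_u-2\epsilon u)$. □

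Now we obtain [4, Theorem 3.3].

**Theorem 3.1.** *If $\bar u$ minimises $J$ over $U_{ad}$, then*

$$
H_{\bar u}(\bar u)=\min_{w\in K_U}H_{\bar u}(w)\quad\text{almost everywhere in }Q. \tag{7}
$$

*Proof.* Take $v$ from Lemma 3.2 with $u=\bar u$ and $\epsilon=0$, and put $\varphi=H_{\bar u}(\bar u)-H_{\bar u}(v)\ge0$. Split $(0,T)$ into intervals $I_1,\dots,I_N$ of length $T/N$. Let $v_j$ equal $v$ on $\Omega\times I_j$ and $\bar u$ elsewhere. Since $J(v_j)\ge J(\bar u)$, formulas (6) and (4) give

$$
\int_{\Omega\times I_j}\varphi\,dx\,dt\le\frac\theta N\|v_j-\bar u\|^2 .
$$

Summing over $j$ yields $\int_Q\varphi\,dx\,dt\le\frac\theta N\|v-\bar u\|^2$. As $N$ is arbitrary, $\varphi=0$ almost everywhere. □

## 4 Convergence of the SQH scheme

In this section, we prove the two main theorems. We first recall the method of [4] in our notation.

**Algorithm 4.1** (SQH method)**.**

1. Fix $\sigma>1$, $\zeta\in(0,1)$ and $\eta,\kappa>0$. Start with $k=0$, a weight $\epsilon=\epsilon_{\rm in}>0$, and $u^0\in U_{ad}$ with $J(u^0)<\infty$.
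2. Choose any $\tilde u\in U_{ad}$ that minimises, at almost every point, the augmented Hamiltonian $H_{u^k}(w)+\epsilon(w-u^k)^2$ over $w\in K_U$.
3. Put $\tau=\|\tilde u-u^k\|^2$.
4. If $J(\tilde u)-J(u^k)>-\eta\tau$, reject $\tilde u$ and replace $\epsilon$ by $\sigma\epsilon$. Otherwise set $u^{k+1}=\tilde u$ and $\epsilon_k=\epsilon$, replace $\epsilon$ by $\zeta\epsilon$, and increase $k$ by one.
5. Stop if $\tau<\kappa$; otherwise return to Step 2.

Step 2 can always be carried out, by Lemma 3.2. The condition $J(u^0)<\infty$ costs no generality. Indeed, comparison with a fixed $w\in K_U$ shows that $\ell(\tilde u)\le C(1+|p_{u^0}|)$ for the first trial. If $J(u^0)=\infty$, this trial is therefore accepted, and we may start from it.

As in [4], the theorems concern the iteration with the stopping test switched off. We put

$$
\Lambda:=\max\{\epsilon_{\rm in},\,\sigma(\eta+\theta)\}.
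$$

**Theorem 4.1.** *Each iterate $u^{k+1}$ is produced after finitely many rejections, and $\epsilon\le\Lambda$ throughout. The values $J(u^k)$ are non-increasing, and*

$$
\sum_{k=0}^\infty\|u^{k+1}-u^k\|^2\le\frac{J(u^0)}\eta. \tag{8}
$$

*In particular, $J(u^{k+1})-J(u^k)\to0$ and $\|u^{k+1}-u^k\|\to0$.*

*Proof.* Comparison with $w=u^k(x,t)$ in Step 2 gives $H_{u^k}(\tilde u)-H_{u^k}(u^k)\le-\epsilon(\tilde u-u^k)^2$. By (6) and (4),

$$
J(\tilde u)-J(u^k)\le-(\epsilon-\theta)\|\tilde u-u^k\|^2. \tag{9}
$$

A rejection therefore requires $\epsilon<\eta+\theta$. Since each rejection multiplies $\epsilon$ by $\sigma>1$, and nothing else increases it, the first two claims follow. Accepted steps satisfy $\eta\|u^{k+1}-u^k\|^2\le J(u^k)-J(u^{k+1})$. As $J\ge0$, the values $J(u^k)$ decrease to a limit, and summation gives (8). □

It follows that, with the stopping test switched on, the algorithm terminates for every $\kappa>0$.

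For the second theorem, let $K_U$ be an interval and let $g$ be continuously differentiable. Let $P:\mathbb R\to K_U$ be the nearest-point projection. It is $1$-Lipschitz, and for $v\in K_U$, $r\in\mathbb R$ and $s>0$,

$$
r\,(w-v)\ge0\ \text{ for all }w\in K_U\quad\Longleftrightarrow\quad v=P(v-sr). \tag{10}
$$

Both sides say that $r\ge0$ unless $v$ is the right endpoint, and $r\le0$ unless $v$ is the left endpoint. We define the reduced gradient and the projected gradient residual by

$$
\nabla J(u):=\ell'(u)+p_u,\qquad R_s(u):=\big\|u-P\big(u-s\nabla J(u)\big)\big\|. \tag{11}
$$

**Theorem 4.2.** *Let $K_U$ be a compact interval and let $g\in C^1(\mathbb R)$. Then, for all $k\ge0$ and $s>0$,*

$$
R_s(u^{k+1})\le2s\,(\theta+\Lambda)\,\|u^{k+1}-u^k\|. \tag{12}
$$

*Consequently, the following statements hold.*

*(i) If the weights $\epsilon$ have a lower bound $\underline\epsilon>0$, then, along the whole sequence and uniformly in $\epsilon\ge\underline\epsilon$,*

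$$
\lim_{k\to\infty}\Big\|u^k-P\Big(u^k-\frac1{2\epsilon}\nabla J(u^k)\Big)\Big\|=0 .
$$

*(ii) With or without such a bound, every accumulation point $\bar u$ of $(u^k)$ in the norm of $L^2(Q)$ belongs to $U_{ad}$ and satisfies*

$$
\nabla J(\bar u)\,(w-\bar u)\ge0\quad\text{almost everywhere in }Q,\ \text{ for all }w\in U_{ad}. \tag{13}
$$

*Proof.* Write $u=u^k$ and $v=u^{k+1}$. The derivative of the augmented Hamiltonian at its minimiser $v$ is

$$
r=\ell'(v)+p_u+2\epsilon_k(v-u)=\nabla J(v)+(p_u-p_v)+2\epsilon_k(v-u).
$$

Minimality on an interval gives the left side of (10), so $v=P(v-sr)$ almost everywhere. Hence, by (5) and $\epsilon_k\le\Lambda$,

$$
R_s(v)=\big\|P(v-sr)-P\big(v-s\nabla J(v)\big)\big\|\le s\,\|r-\nabla J(v)\|\le2s(\theta+\Lambda)\|v-u\|.
$$

This is (12). Taking $s=1/(2\epsilon)\le1/(2\underline\epsilon)$ and using Theorem 4.1 proves (i).

For (ii), note that $U_{ad}$ is closed in $L^2(Q)$ and that $R_1$ is continuous on it. Indeed, $\ell'$ is bounded and uniformly continuous on $K_U$. So for each $\rho>0$ there is $C_\rho$ with $|\ell'(a)-\ell'(b)|\le\rho+C_\rho|a-b|$ on $K_U$, and by (5),

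$$
\|\nabla J(v)-\nabla J(u)\|\le\rho\,|Q|^{1/2}+(C_\rho+2\theta)\|v-u\|\qquad\text{for all }u,v\in U_{ad}.
$$

Since $R_1(u^k)\to0$ by (12) and Theorem 4.1, we get $R_1(\bar u)=0$. By (10), this gives (13). □

Theorem 4.2 contains [4, Theorem 4.2], because convergence in $L^q(Q)$ with $q\ge2$ implies convergence in $L^2(Q)$. It is also slightly stronger: (i) needs neither a subsequence nor an accumulation point, and (ii) needs no lower bound on $\epsilon$. As in [4], the existence of strong accumulation points is not asserted. If $\ell$ is convex, then (13) implies (7), and (6) shows that $\bar u$ is optimal.

## 5 An example with a discrete control set

In this section, we explain why Theorem 4.2 is stated for an interval. In [4], the set $K_U$ is introduced as a compact set. Its convexity enters Theorem 4.2 there through the projection theorem, which defines $P$ and is used in the proof. Without convexity, the conclusion can fail.

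Take $K_U=\{0,1\}$, $g(w)=(w-1)^2$, $\alpha=0$, $\gamma=1$, $y_0=0$, $y_d=0$, $\eta=2$ and $u^0=0$. Along the zero control, the state and the adjoint vanish. The augmented Hamiltonian then equals $1$ at $w=0$ and $\epsilon$ at $w=1$. Every trial is an indicator function $\chi_E$, with $E=Q$ when $\epsilon<1$. If $|E|>0$, then

$$
J(\chi_E)-J(0)=\frac12\|S\chi_E\|^2-|E|>-2|E|=-\eta\tau,
$$

so the trial is rejected. Thus $u^k=0$ for all $k$, and acceptance occurs only when $\epsilon\ge1$. In particular, $\epsilon\ge\min\{\epsilon_{\rm in},\zeta\}$ throughout. However, $\nabla J(0)=-2$, so (13) fails for $w=1$. Condition (7) fails as well, so no iterate is optimal.

## 6 Conclusion

The maximum principle and the two convergence theorems of [4] were derived from the energy estimate (4) and the increment formula (6). Applied on the slabs of a partition, these give the maximum principle. Applied on the whole cylinder, they give descent. For a continuously differentiable cost and an interval of control values, evaluating the residual at the new iterate reduces the stationarity theorem to inequality (12). The proofs use the linearity of the state equation, and no convergence to an optimal control is claimed for non-convex costs.
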